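# Online Linear Regression using Hilbert Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online linear regression under squared loss when the comparison vector is restricted to an arbitrary set, which may be nonconvex or discrete. We show that the polynomial identities holding on the set can always be converted into a regret bound. If $h$ is the Hilbert function of the set and $H$ its Hilbert series, then for every $\theta\in(0,1)$ a deterministic algorithm has regret $\theta^{-1}\log H(\theta)$, up to a logarithmic factor, on every sequence of $T$ trials. It works with matrices of order $h(m)$, for any $m$ with $\theta^m h(m)\le 1/(12T)$. For a model of constant degree $k$ in $p$ parameters, this gives regret $\tilde O(p^k/s^{k-1})$ in time $\exp(\tilde O(s))$ for every $s\le p$. This trade-off was known for refuting random polynomial equations; we attain it for adversarial instances and outcomes. We prove matching low-degree lower bounds for several families of sets, and give applications to metric learning and to refutation.

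## 1 Introduction

In online linear regression, an algorithm sees an instance $x_t\in\mathbb R^n$, predicts $\hat y_t$, and then learns an outcome $y_t\in[-1,1]$. Its loss is $\hat l_t=(\hat y_t-y_t)^2$, while a comparison vector $u$ has loss $l_t(u)=(u\cdot x_t-y_t)^2$. The regret to $u$ after $t$ trials is
$$R_t(u)=\sum_{\tau\le t}\big(\hat l_\tau-l_\tau(u)\big).$$
We want $R_T(u)$ to be small for all $u$ in a given set $\mathcal U$. We normalize so that $\|u\|_2\le1$ and $\|x_t\|_2\le B$, where $B\ge 1$, and assume nothing else about the data. The notation $\tilde O$ hides powers of the logarithms of $B$, $T$ and the dimensions.

The usual way to exploit $\mathcal U$ is to choose a regularizer that suits it. Jain, Kulis and Dhillon [11] use the Burg entropy for positive vectors and the LogDet divergence for positive definite matrices, with metric learning [6] as their goal. Their bounds involve a data-dependent learning rate, and their matrix analysis requires rank-one instances. They ask for both restrictions to be removed. Other convex methods [9, 18] also benefit from structure such as low rank, but their regret grows polynomially with $T$ and with the scale of the data.

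Two general methods have regret logarithmic in $T$ and $B$. One ignores $\mathcal U$ and runs the Vovk–Azoury–Warmuth forecaster [3, 19], whose regret is $O(n\log(BT))$. The other runs exponential weights on a net of $\mathcal U$. For a model of degree $k$ in $p$ parameters, where $n$ can be about $p^k$, the first gives regret $\tilde O(p^k)$ in polynomial time. The second gives $\tilde O(p)$ in exponential time. We ask what property of $\mathcal U$ allows anything in between.

Our answer is algebraic. Let $h(j)$ be the dimension of the space of functions on $\mathcal U$ given by polynomials of degree at most $j$, and let
$$H(\theta)=\sum_{j\ge0}h(j)\theta^j .$$
These are the *Hilbert function* and *Hilbert series* of $\mathcal U$. Our main result, Theorem 1, is an algorithm with
$$R_T(u)\le\frac{108}{\theta}\,\ln\big(12H(\theta)\big)\,\log_2(4mB^2T)\qquad\text{whenever}\qquad\theta^mh(m)\le\frac1{12T}.\tag{1}$$
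Its running time is polynomial in $n$, $m$, $T$ and $h(m)$. The set $\mathcal U$ need not be convex, connected or parametrized.

The noiseless case explains the form of (1). Suppose that $h$ and $H$ belong to the set of vectors consistent with the past, and let $f(u)=u\cdot x_t$. For labels $a\ne b$, the map $g\mapsto((f-a)g,(f-b)g)$ is injective, and its components vanish on $\{f=a\}$ and $\{f=b\}$ respectively. The Hilbert functions of these two subsets therefore sum to at most $2h(j)-h(j-1)$, so their series sum to at most $(2-\theta)H(\theta)$. As in the halving algorithm [16], predicting the label with the largest series makes at most $(2/\theta)\ln H(\theta)$ mistakes.

With noise, no vector is ever eliminated, and there is no dimension to count. We replace the dimension by a potential on positive definite matrices. It behaves like the LogDet function over any polynomially wide range of eigenvalues.

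The closest earlier result is that of Hsieh and Kothari [10]. They refute $O(p^k/s^{k-1})$ polynomial equations with *independent random coefficients* in time $p^{O(s)}$, and give a matching low-degree lower bound. Their method multiplies equations by monomials and counts dimensions, as do the XL algorithm [5] and work on generic linear sections of varieties [12]. Subexponential trade-offs are also known for semirandom Boolean constraints [8], and fast rates are known for tensor completion under random sampling [7]. As far as we know, no earlier work obtains the trade-off of [10] for arbitrary instances and outcomes, or bounds the regret for a general set by its Hilbert series.

Section 2 gives the algorithm and proves (1). Section 3 treats matrices, tensors and other polynomial models, and gives evidence of optimality. Sections 4 and 5 contain applications.

## 2 The Vector Case

Let $\mathcal U\subseteq\mathbb R^n$ be nonempty. It may be unbounded; we compete with its elements of norm at most one. Fix $\theta\in(0,1)$ and $m\ge1$ with $\theta^mh(m)\le1/(12T)$, and set
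$$H_m=\sum_{j=0}^m h(j)\theta^j,\qquad \eta=\frac\theta{108},\qquad q=\frac1{\log_2(4mB^2T)},\qquad \varepsilon=(12H_m)^{-1/q}.$$

Let $V_j$ be the space of functions on $\mathcal U$ given by polynomials of degree at most $j$. Choose a basis of $V_m$ that begins with the constant $1$ and whose first $h(j)$ elements span $V_j$. We identify a function with its coefficient vector, so the constant $1$ is $e_1$. If $v(u)$ lists the values of the basis at $u$, then $g(u)=g\cdot v(u)$.

The algorithm knows $\mathcal U$ only through its *multiplication tables*. These are square matrices $M^{(1)},\dots,M^{(n)}$ such that $M^{(i)}g$ is the product of $g$ with the $i$-th coordinate of $u$, for every $g\in V_{m-1}$. Their action on the remaining basis vectors is irrelevant. Thus $M_t=\sum_i x_t^iM^{(i)}$ multiplies $V_{m-1}$ by $u\cdot x_t$.

A matrix $Q\succeq0$ represents the sum of squares $K_Q(u)=v(u)^\top Qv(u)$. Define
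$$A_0=e_1e_1^\top,\qquad A_{j+1}=A_0+\sum_i M^{(i)}A_jM^{(i)\top}\qquad(j<m).$$
Then $A_j$ is the sum of $gg^\top$ over all ordered products $g$ of at most $j$ coordinates. Hence $A_j$ has range $V_j$, we have $A_j\preceq A_{j+1}$, and $K_{A_m}(u)\le m+1$ when $\|u\|\le1$. For $|a|\le1$ and $j<m$, the Cauchy–Schwarz inequality gives
$$(M_t-aI)A_j(M_t-aI)^\top\preceq(B^2+1)\Big(A_j+\sum_iM^{(i)}A_jM^{(i)\top}\Big)\preceq4B^2A_{j+1}.\tag{2}$$

For $Q\succ0$, let $Q'$ be the inverse of the leading $h(m-1)\times h(m-1)$ block of $Q^{-1}$, padded with zeros. Then $Q^{-1/2}Q'Q^{-1/2}$ is the orthogonal projection onto $Q^{-1/2}V_{m-1}$, and in particular $0\preceq Q'\preceq Q$. The update for a prediction $\hat y$ and an outcome $y$ is
$$Q^+(\hat y,y)=\big(1-\eta(\hat y-y)^2\big)\,Q+\eta\,(M_t-yI)\,Q'\,(M_t-yI)^\top .\tag{3}$$
The potential is
$$\Psi(Q)=\sum_{j=0}^m\theta^j\operatorname{tr}\big[(Q^{-1/2}A_jQ^{-1/2})^q\big],\tag{4}$$
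and we write $\omega(Q)$ for its last term, the one with $j=m$.

**Algorithm 1** Hilbert Series Forecaster

1. **Initialize:** Set $Q_1=A_m$.
2. **Prediction:** Given $x_t$, choose $\hat y_t$ among the multiples of $1/T$ in $[-1,1]$ to minimize $\max_{y=\pm1}\Psi(Q_t^+(\hat y_t,y))$.
3. **Update:** Given $y_t$, set $Q_{t+1}=Q_t^+(\hat y_t,y_t)+\varepsilon A_m$.

One can view $Q^{-1}$ as a stand-in for the moment matrix of a posterior on $\mathcal U$, with $1/K_Q$ as its Christoffel function [14]. As in [11], the update is additive in the inverse of this matrix. Trace powers appear as regularizers in [2], and $(\lambda^q-1)/q$ tends to $\ln\lambda$ as $q\to0$. The continuity argument by which we find a good prediction comes from defensive forecasting [20].

The function $\Psi$ is homogeneous of degree $-q$, decreasing in the semidefinite order, and convex. To see the last two properties, write $A_j=LL^\top$ with $L$ of full column rank. The $j$-th trace in (4) is then $\operatorname{tr}Z^{-q}$ with $Z=(L^\top Q^{-1}L)^{-1}$. This $Z$ is concave and increasing in $Q$, because $z^\top Zz=\min\{w^\top Qw: L^\top w=z\}$, while $\operatorname{tr}Z^{-q}$ is convex and decreasing in $Z$.

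### 2.1 Regret Bounds

We first show that $K_Q$ shrinks at every vector that outperforms the algorithm. We then show that the potential hardly grows, which prevents $K_Q$ from becoming small anywhere.

**Lemma 1.** *For every $u\in\mathcal U$ with $\|u\|\le1$,*
$$K_{Q_{t+1}}(u)\le e^{-\eta(\hat l_t-l_t(u))}K_{Q_t}(u)+(m+1)\varepsilon .$$

*Proof.* The matrix $Q_t'$ is a sum of terms $gg^\top$ with $g\in V_{m-1}$. The second term of (3) therefore represents $\eta\, l_t(u)K_{Q_t'}(u)$, which is at most $\eta\, l_t(u)K_{Q_t}(u)$. Now use $1+z\le e^z$ and $K_{A_m}(u)\le m+1$. □

The next inequality lets a loss at one degree be charged to a gain at the next. It needs no bound on the norm of $E$. For $X\succeq0$, write $\varphi(X)=X(I+X)^{-1}$.

**Lemma 2.** *Let $A,\bar A\succeq0$, and let $E$ satisfy $EAE^\top\preceq B^2\bar A$. Then*
$$\operatorname{tr}\big[A^q\varphi(E^\top E)\big]\le2\operatorname{tr}\big[\bar A^q\varphi(EE^\top)\big]+\frac1T\operatorname{tr}A^q .$$

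*Proof.* Fix $\lambda>0$. Let $P$ project onto the eigenvectors of $A$ with eigenvalue above $\lambda$, and let $\bar P$ project onto those of $\bar A$ with eigenvalue above $\lambda/(B^2T)$. Put $F=EP$.

Apply Jensen's inequality to the concave function $\varphi$, in an orthonormal basis of the range of $P$ that diagonalizes $F^\top F$. This gives
$$\operatorname{tr}[P\varphi(E^\top E)]\le\operatorname{tr}\varphi(F^\top F)=\operatorname{tr}\varphi(FF^\top).$$
Since $\varphi(X)=I-(I+X)^{-1}$ is operator monotone, $\varphi(FF^\top)\preceq\varphi(EE^\top)$. Also $\varphi(FF^\top)\preceq FF^\top$. Hence
$$\operatorname{tr}\varphi(FF^\top)\le\operatorname{tr}[\bar P\varphi(EE^\top)]+\operatorname{tr}\big[(I-\bar P)FF^\top(I-\bar P)\big].$$
We have $FF^\top\preceq EAE^\top/\lambda\preceq B^2\bar A/\lambda$. The last matrix in the display therefore has norm at most $1/T$, and its rank is at most $\operatorname{tr}P$. Thus
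$$\operatorname{tr}[P\varphi(E^\top E)]\le\operatorname{tr}[\bar P\varphi(EE^\top)]+\frac1T\operatorname{tr}P .$$
Integrate over $\lambda>0$ against $q\lambda^{q-1}d\lambda$. The integral of $P$ is $A^q$, that of $\bar P$ is $(B^2T)^q\bar A^q$, and $(B^2T)^q\le2$. □

**Lemma 3.** *In every trial,*
$$\Psi(Q_{t+1})\le(1+1/T)\,\Psi(Q_t)+\omega(Q_t).$$

*Proof.* Write $Q,\Psi,\omega$ for $Q_t,\Psi(Q_t),\omega(Q_t)$, and fix any $\hat y\in[-1,1]$. Define
$$\Pi=Q^{-1/2}Q'Q^{-1/2},\qquad \tilde A_j=Q^{-1/2}A_jQ^{-1/2},\qquad E=\sqrt\eta\;Q^{-1/2}(M_t-\hat yI)Q^{1/2}\,\Pi .$$
Put $\gamma=\sqrt\eta(\hat y-y)$, $D=E+E^\top$ and $\Pi^\perp=I-\Pi$. Since $E\Pi=E$, equation (3) becomes
$$Q^{-1/2}Q^+Q^{-1/2}=S(\gamma):=I+EE^\top+\gamma D-\gamma^2\Pi^\perp .$$
Here $|\gamma|\le\gamma_0:=2\sqrt\eta<1/3$.

Let $G=\sum_j\theta^j\tilde A_j^q$, so that $\operatorname{tr}G=\Psi$. The $j$-th trace in $\Psi(Q^+)$ equals $\operatorname{tr}[(\tilde A_j^{1/2}S(\gamma)^{-1}\tilde A_j^{1/2})^q]$. The function $X\mapsto\operatorname{tr}X^q$ is concave. Its tangent at $\tilde A_j$, taken on the range of $\tilde A_j$, gives
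$$\Psi(Q^+)\le\Psi+q\,g(\gamma),\qquad g(\gamma):=\operatorname{tr}\big[G\big(S(\gamma)^{-1}-I\big)\big].\tag{5}$$
The function $g$ is convex, because $S(\gamma)$ is concave in the semidefinite order.

Write $S=S(0)$ and $Y=\varphi(EE^\top)=I-S^{-1}$, and let
$$a=\operatorname{tr}[GY],\qquad b=\operatorname{tr}[G\varphi(E^\top E)].$$
Then $g(0)=-a\le0$. For $j<m$, the range of $\tilde A_j$ lies in that of $\Pi$, and (2) gives $E\tilde A_jE^\top\preceq B^2\tilde A_{j+1}$. Apply Lemma 2 to these $j$, and bound the term $j=m$ by $\omega$. We obtain
$$b\le\frac2\theta a+\frac\Psi T+\omega,\qquad\text{and also}\qquad\operatorname{tr}[G\Pi^\perp]\le\omega .\tag{6}$$

We next bound the average of $g(\gamma_0)$ and $g(-\gamma_0)$. Let $Z=\gamma D-\gamma^2\Pi^\perp$. Since $\pm D\preceq S$ and $\Pi^\perp\preceq S$, we have $S+Z\succeq S/2$. Therefore
$$\begin{aligned}(S+Z)^{-1}&=S^{-1}-S^{-1}ZS^{-1}+S^{-1}Z(S+Z)^{-1}ZS^{-1}\\&\preceq S^{-1}-S^{-1}ZS^{-1}+2S^{-1}ZS^{-1}ZS^{-1}.\end{aligned}$$
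Use the seminorm $\|X\|_G^2=\operatorname{tr}[GX^\top X]$. The terms odd in $\gamma$ cancel on averaging, and $S^{-1}\preceq I$, so
$$\frac{g(\gamma_0)+g(-\gamma_0)}2\le-a+(\gamma_0^2+2\gamma_0^4)\|\Pi^\perp S^{-1}\|_G^2+2\gamma_0^2\|S^{-1/2}DS^{-1}\|_G^2 .$$

Since $S^{-1}=I-Y$ and $Y^2\preceq Y$, the first squared seminorm is at most $2\omega+2a$. For the second, write
$$S^{-1/2}DS^{-1}=S^{-1/2}E^\top S^{-1}+S^{-1/2}E-S^{-1/2}EY .$$
We have $S^{-1}EE^\top S^{-1}\preceq Y$ and $E^\top S^{-1}E=\varphi(E^\top E)\preceq I$. The three terms thus have squared seminorms at most $a$, $b$ and $a$, and that of their sum is at most $3(2a+b)$. Substituting these bounds and then (6),
$$\begin{aligned}\frac{g(\gamma_0)+g(-\gamma_0)}2&\le-a+4\eta\,(15a+6b+3\omega)\\&\le-a+\frac{108\eta}\theta a+36\eta\Big(\omega+\frac\Psi T\Big)\ \le\ \delta:=\frac13\Big(\omega+\frac\Psi T\Big).\end{aligned}$$

By convexity and $g(0)\le0$, it follows that $g\le\delta$ on all of $[0,\gamma_0]$ or on all of $[-\gamma_0,0]$. The outcome $y=-1$ puts $\gamma$ in the first interval, and $y=1$ puts it in the second. By (5), the two closed sets
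$$I_\pm=\{\hat y\in[-1,1]:\Psi(Q^+(\hat y,\pm1))\le\Psi+\delta\}$$
cover $[-1,1]$. They contain $1$ and $-1$ respectively, since $\gamma=0$ there. As the interval is connected, they have a point in common.

Moving this point to the nearest multiple of $1/T$ lowers $Q^+$ by at most $(4\eta/T)Q$. Since $Q^+\succeq(1-4\eta)Q$, this multiplies $\Psi(Q^+)$ by at most $1+1/(25T)$. The algorithm's prediction therefore satisfies
$$\Psi(Q^+(\hat y_t,y))\le\Big(1+\frac1{25T}\Big)(\Psi+\delta)\le\Big(1+\frac1T\Big)\Psi+\omega\qquad\text{for }y=\pm1 .$$

Finally, $Q^+$ is concave in $y$, because its quadratic term is $-\eta y^2(Q-Q')$. So $\Psi(Q^+)$ is convex in $y$, and the bound holds for all $y\in[-1,1]$. Adding $\varepsilon A_m$ can only decrease $\Psi$. □

We now combine Lemmas 1 and 3 over all trials.

**Theorem 1.** *Let $\theta^mh(m)\le1/(12T)$. For every sequence with $\|x_t\|\le B$ and $|y_t|\le1$, and every $u\in\mathcal U$ with $\|u\|\le1$, Algorithm 1 satisfies*
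$$R_T(u)\le\frac{108}\theta\,\ln(12H_m)\,\log_2(4mB^2T).$$
*Given the multiplication tables, it runs in time polynomial in $n$, $m$, $T$ and $h(m)$.*

*Proof.* Since $A_j\preceq A_m$ and $A_j$ has rank $h(j)$, we have $\Psi(Q_1)\le H_m$. Since $Q_t\succeq\varepsilon A_m$,
$$\omega(Q_t)\le\theta^mh(m)\varepsilon^{-q}\le H_m/T .$$
Lemma 3 now gives
$$\Psi(Q_{t+1})\le2eH_m<6H_m\qquad\text{for all }t\le T.\tag{7}$$

The claimed bound equals $\eta^{-1}\ln(1/\varepsilon)$. Suppose that $R_t=R_t(u)$ exceeds it for some $t\le T$, and take the first such $t$. Then $R_t\ge R_\tau$ for all $\tau\le t$. Unrolling Lemma 1 gives
$$K_{Q_{t+1}}(u)\le(m+1)\Big(e^{-\eta R_t}+\varepsilon\sum_{\tau=1}^te^{-\eta(R_t-R_\tau)}\Big)\le4mT\varepsilon .$$
For every $Q\succ0$ we have $1=(e_1\cdot v(u))^2\le(e_1^\top Q^{-1}e_1)\,K_Q(u)$. Keeping only the term $j=0$ of (4),
$$\Psi(Q_{t+1})\ge(4mT\varepsilon)^{-q}\ge\varepsilon^{-q}/2=6H_m .$$
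This contradicts (7).

For the running time, each trial needs $O(mT)$ eigenvalue computations of order $h(m)$. □

Exact arithmetic is not essential. The slack in (7) allows us to round $Q_{t+1}$ upward, and to minimize in the prediction step, within a factor $1+1/(100T)$. Moreover $Q_t\succeq\varepsilon A_m$, and $\log\|Q_t\|$ grows at most linearly in $t$. For rational input, polynomially many bits therefore suffice.

For $\mathcal U=\mathbb R^n$ we have $H(\theta)=(1-\theta)^{-n-1}$, and Theorem 1 gives regret $O(n\log(2nBT))$, in line with [3, 19]. Some dependence on $B$ is unavoidable, already for $n=2$ [4].

### 2.2 Polynomial Time

For fixed $m$ we have $h(m)\le(n+1)^m$, so the algorithm runs in polynomial time. Its regret is then controlled by the growth rate of $h$.

**Corollary 1.** *Suppose that $h(j)\le\Delta\kappa^j$ for all $j$, where $\Delta,\kappa\ge1$. For every fixed $m$, Algorithm 1 attains in polynomial time the regret*
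$$O\big(\kappa\,(\Delta T)^{1/m}\log(2\Delta)\log(2BT)\big).$$

*Proof.* Take $\theta=(12\Delta T)^{-1/m}/\kappa$. Then $\theta^mh(m)\le1/(12T)$ and $H_m\le(m+1)\Delta$. □

Quadratic identities alone can verify the hypothesis. Lecouvey [15] shows that a finite-dimensional subspace $V$ of a field extension with $\dim V^2\le\kappa\dim V$ satisfies $\dim V^j\le\kappa^j\dim V$, where $V^j$ is the span of the $j$-fold products. For any irreducible variety $\mathcal U$ we may therefore take $\Delta=h(1)$ and $\kappa=h(2)/h(1)$. Up to a factor $(nT)^{1/m}$ and logarithms, the dimension $n$ in the regret is replaced by $h(2)/h(1)$.

For a discrete example, let $0\in\mathcal A\subseteq\mathbb F_2^p$, and let $\mathcal U$ consist of the parity functions restricted to $\mathcal A$. Then $h(j)$ is the size of the $j$-fold sumset of $\mathcal A$. If $|\mathcal A+\mathcal A|\le\kappa|\mathcal A|$, Plünnecke's inequality [17] gives $h(j)\le\kappa^j|\mathcal A|$. So Corollary 1 applies with $\kappa$ equal to the doubling constant of the domain.

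## 3 The Matrix and Tensor Cases

Low-rank matrices, low-rank tensors and networks with polynomial activations are all of the form $\mathcal U=\{\phi(w):w\in\mathbb R^p\}$, where every coordinate of $\phi$ is a polynomial of degree at most $k$. If $\phi$ lists all monomials of degree at most $k$, then the adversary may present an arbitrary polynomial in $w$ in each trial. Rescaling $\mathcal U$ does not change $h$, so from now on $B$ bounds the product of the comparator radius and the instance norms.

### 3.1 Regret Bound

**Theorem 2.** *For every such model and every $1\le s\le p$, Algorithm 1 attains regret*
$$O\Big(s\,\Big(\frac{4p}s\Big)^k\log(2pBT)\Big)$$
*in time $\operatorname{poly}(n)\cdot(2p/s)^{O(s+k+\log T)}$, including the construction of the tables.*

*Proof.* The space $V_j$ embeds in the polynomials of degree at most $kj$ in $w$, so $h(j)\le\binom{p+kj}p$. For $0\le z\le1/2$,
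$$\sum_{i\ge0}\binom{p+i}pz^i=(1-z)^{-p-1}\le e^{4pz}.$$
Let $\rho=s/(4p)$ and $\theta=\rho^k$. Taking $z=\rho$ gives $H_m\le e^s$. Taking $z=2\rho$ gives
$$\binom{p+km}p\le e^{2s}(2\rho)^{-km},\qquad\text{so}\qquad\theta^mh(m)\le2^{-km}e^{2s}.$$
Hence $m=\lceil(3s+\log_2(12T))/k\rceil$ is admissible, and Theorem 1 gives the regret bound. The tables are found by Gaussian elimination among the polynomials of degree at most $km$ in $w$. The last display bounds the dimension of that space. □

Let $k$ be constant, and let $B$ and $T$ be polynomial in $p$. Then time $\exp(\tilde O(p^\alpha))$ buys regret $\tilde O(p^{k-\alpha(k-1)})$, for every $\alpha\in[0,1]$. For comparison, enumerating $p^\alpha$ parameters on a grid and linearizing in the others still leaves $\Theta(p^k)$ monomials when $\alpha<1$.

### 3.2 Evidence of Optimality

We use the low-degree method [13], in which the failure of polynomials of degree $s$ is taken as evidence against algorithms running in time $\exp(s/\mathrm{polylog})$. The planted distribution below is a noisy version, for general sets, of the one in [10].

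Let $\pi$ be a distribution on unit vectors in $\mathcal U$ that is invariant under $u\mapsto-u$, and let $\sigma=1/(2\sqrt T)$. Under both of the following hypotheses, the $y_t$ are independent uniform signs and $x_t=z_t/\sigma$.

- Under $\mathbb P_0$, the $z_t$ are independent $N(0,I)$ vectors, independent of the signs.
- Under $\mathbb P_1$, one vector $u\sim\pi$ is drawn, and $z_t=z_t^\perp+\sigma(y_t+\xi_t/2)u$. Here $z_t^\perp\sim N(0,I-uu^\top)$ and $\xi_t\sim N(0,1)$ are independent.

**Theorem 3.** *Any forecaster with regret at most $T/4$ for $B=8(n+T)$ distinguishes $\mathbb P_0$ from $\mathbb P_1$ with error probability $O(e^{-cT})$, where $c>0$ is absolute. On the other hand, suppose that independent $u,u'\sim\pi$ satisfy*
$$\mathbb E(u\cdot u')^{2i}\le(i/R)^i\qquad\text{for }1\le i\le s,\tag{8}$$
*and that $s\le T\le R/26$. Then every function $f$ of the data that is a polynomial of degree at most $2s$ in the instances satisfies*
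$$(\mathbb E_1f-\mathbb E_0f)^2\le\frac{26T}R\operatorname{Var}_0f .$$

*Proof.* Under $\mathbb P_0$, the process $\exp\sum_{\tau\le t}(\hat y_\tau y_\tau-\hat y_\tau^2/2)$ is a supermartingale. Hence for every $\lambda>0$,
$$\mathbb P_0\Big(\sum_t\hat l_t\le T-2\lambda\Big)\le e^{-\lambda}.\tag{9}$$
Under $\mathbb P_1$, the vector $u$ has total loss $\sum_t\xi_t^2/4$. Except with probability $O(e^{-cT})$, this is at most $T/2$ and all instances have norm at most $B$. Comparing the forecaster's loss with $3T/4$ gives the test.

For the second claim, let $c_i$ be the mean of the $i$-th normalized Hermite polynomial at $\sigma(1+\xi/2)$, where $\xi\sim N(0,1)$. Then $c_0=1$ and $c_1=\sigma$. Cramér's inequality [1, 22.14.17] bounds these polynomials at $z$ by $1.09e^{z^2/4}$ in absolute value, so $c_i^2\le2$.

Given $u$, the likelihood ratio of one trial has Hermite coefficients $c_iy_t^i$ in the variable $u\cdot z_t$. The Hermite polynomials of degree $i$ in $u\cdot z_t$ and $u'\cdot z_t$ have inner product $(u\cdot u')^i$, and different degrees are orthogonal. The part of the full likelihood ratio of degree at most $2s$ therefore has squared norm
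$$\sum_{j\le2s}\beta_j\,\mathbb E(u\cdot u')^j,\qquad\text{where}\qquad\sum_j\beta_j\zeta^j=\Big(\sum_ic_i^2\zeta^i\Big)^T .$$
The odd moments vanish by symmetry. For $0<\zeta\le1/2$ we have $\beta_{2i}\le\zeta^{-2i}\exp(T\sigma^2\zeta+4T\zeta^2)$, and the choice $\zeta^2=i/(4T)$ gives $\beta_{2i}\le(13T/i)^i$. By (8), the squared norm is at most
$$1+\sum_{i\ge1}(13T/R)^i\le1+26T/R .$$
Subtract the constant term and apply the Cauchy–Schwarz inequality. □

Thus regret much smaller than $R$ would solve a problem that is out of reach at degree $2s$. In each of the following families, $R$ agrees up to logarithmic factors with the regret we attain in time $\exp(\tilde O(s))$.

**Rank-one tensors.** Let $u=w_1\otimes\dots\otimes w_k$, with the $w_j$ independent and uniform on the sphere of $\mathbb R^d$. Then
$$\mathbb E(u\cdot u')^{2i}\le\big((2i-1)!!/d^i\big)^k\le(i/d)^{ki}.$$
So (8) holds with $R=d^k/s^{k-1}$. For fixed $k$, this matches Theorem 2 with $p=kd$.

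**Matrices of rank $r$.** Let $u=O_1O_2^\top/\sqrt r$, where $O_1,O_2$ are independent uniform $d\times r$ matrices with orthonormal columns. Realize $O_j$ as the polar factor of a standard Gaussian matrix $\Gamma_j$. Then $\mathbb E[\Gamma_j\mid O_j]=\mu O_j$ for a scalar $\mu$. Since $\mathbb E\operatorname{tr}(\Gamma_j^\top\Gamma_j)=rd$ and $\mathbb E\operatorname{tr}[(\Gamma_j^\top\Gamma_j)^2]\le3rd^2$, Hölder's inequality gives $\mu^2\ge d/3$.

The inner product of $\Gamma_1\Gamma_2^\top$ with $\sqrt r\,u'$ is distributed as that of two independent standard Gaussian vectors in $\mathbb R^{r^2}$. Its $2i$-th moment is at most $i^i(r^2+2i)^i$. By Jensen's inequality, (8) holds with
$$R=\frac{r^2d^2}{9(r^2+2s)}.$$
This matches the upper bound $\tilde O(\min\{d^2,\,r^2d^2/s\})$, which comes from Theorem 2 with $(p,k)=(d^2,1)$ or $(2rd,2)$.

**Highest weight orbits.** Take an irreducible unitary representation of a compact connected Lie group. Let $\mathcal U$ be the orbit of a unit highest weight vector $v$, closed under complex phases and viewed as a real set. Complex Grassmannians and flag varieties arise in this way. The vector $v^{\otimes i}$ generates an irreducible representation, whose dimension we call $N(i)$. Schur orthogonality gives $\mathbb E|\langle u,u'\rangle|^{2i}=1/N(i)$ under Haar measure. So (8) holds with
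$$R=\min_{1\le i\le s}\;iN(i)^{1/i}.$$

By Weyl's dimension formula, $N$ is nondecreasing and log-concave, with $N(0)=1$. Splitting monomials into holomorphic and antiholomorphic factors gives
$$h(2i)\le\sum_{j+j'\le2i}N(j)N(j')\le(2i+1)^2N(i)^2 .$$
For the minimizing $i$, apply Theorem 1 with $m=2(i+\lceil\ln T\rceil)$ and $\theta=(12Th(m))^{-1/m}$. Since $N(j)^{1/j}$ is nonincreasing, $1/\theta=O(N(i)^{1/i})$. Also $\ln H_m=O(m\log(2n))$. The regret is therefore $\tilde O(R)$.

## 4 Application: Online Metric Learning

In online metric learning [6, 11], each trial presents two points of $\mathbb R^d$ and then a target for their squared distance. If $z_t$ is their difference, a Mahalanobis matrix $U$ predicts $z_t^\top Uz_t=\operatorname{tr}(Uz_tz_t^\top)$. Often the metric is meant to reduce dimension, so that $U=LL^\top$ with $L\in\mathbb R^{d\times r}$.

This is a model with $p=rd$ and $k=2$. For $s\le rd$, Theorem 2 gives regret
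$$O\Big(\frac{r^2d^2}s\log(2dBT)\Big)$$
against all metrics of rank at most $r$ with $\|U\|_F\le 1$, when $\|z_t\|^2\le B$. This improves on the $d^2$ of linear regression once $s$ exceeds a constant multiple of $r^2$. For constant rank, time $\exp(\tilde O(\sqrt d))$ gives regret $\tilde O(d^{3/2})$.

The learning rate is fixed in advance, and the comparator's loss enters with coefficient one. The proof does not use that the instances have rank one. It also covers distances computed after a nonlinear embedding: an embedding of degree $k$ in its weights gives a model of degree $2k$. The predictions are improper, in that they need not come from a single metric. The lower bound of Section 3.2 uses general matrix instances, and we do not claim it for rank-one instances.

## 5 Application: Refuting Polynomial Systems

A deterministic regret bound is also a certificate, since no comparator can do better than the algorithm's loss minus the bound.

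**Corollary 2.** *Let $P_1,\dots,P_T$ be arbitrary polynomials of degree at most $k$ in $p$ variables. Fix a radius $\varrho$, and suppose that their coefficient vectors have norm at most $B(1+\varrho^2)^{-k/2}$. For $1\le s\le p$ and any signs $y_1,\dots,y_T$, one can compute, in the time given by Theorem 2, a lower bound on*
$$\min_{\|w\|\le\varrho}\ \sum_t(P_t(w)-y_t)^2 .$$
*If the signs are independent and uniform, then with probability at least $1-e^{-\lambda}$ this lower bound is at least*
$$T-2\lambda-O\big(s(4p/s)^k\log(2pBT)\big).$$

*Proof.* The vector of monomials of degree at most $k$ has norm at most $(1+\varrho^2)^{k/2}$ when $\|w\|\le\varrho$. Run Algorithm 1 on the coefficient vectors, output its loss minus the bound of Theorem 2, and apply (9). □

For fixed $k$, refutation thus needs $\tilde O(p^k/s^{k-1})$ equations, which is the threshold of [10]. Their result needs no radius and loses no logarithm, but it requires independent random coefficients and certifies only that no exact solution exists. Corollary 2 allows worst-case polynomials. It certifies that no point of the ball fits the right-hand sides appreciably better than predicting zero does.

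## 6 Conclusion

We gave one algorithm for online regression against an arbitrary comparison set, with regret controlled by the Hilbert series of the set and running time controlled by its Hilbert function. For polynomial models, it attains on adversarial data the trade-off that was known for random systems of equations.

Our evidence that the trade-off is optimal is limited to the low-degree model, and to sets satisfying (8) with a matching $R$. It is not an unconditional lower bound on running time. It remains open to prove a converse for general sets, and to extend the method to classification with logarithmic dependence on the margin.
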